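# Barren plateaus from scramblers survive training

Claude

*Autonomous unpublished manuscript*

**Abstract.** Holmes *et al.* computed the variance of the cost gradient for learning an $n$-qubit scrambler, at parameters chosen independently of the scrambler. We determine, up to universal constants, how large this variance can be at parameters found by an arbitrary quantum algorithm that queries the scrambler. The answer covers every observable and any number of forward and backward queries. If all queries go in one direction, the original formula for a Pauli observable stays asymptotically exact for $o(2^{n/2})$ queries. This range is optimal, and a constant number of queries in both directions already breaks the formula. We also give matching bounds for every cost with entangled training data. The main tool is a hypercontractive inequality on the unitary group that holds at every degree. It implies that a Haar-random unitary reveals only $O(1)$ classical bits per query.

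---

***Introduction.*** Recovering information from a scrambler, as in the Hayden–Preskill thought experiment [1], requires knowledge of its dynamics. Holmes *et al.* [2] asked whether quantum machine learning can supply that knowledge. For any ansatz, they showed that the variance of the cost gradient over a 2-design of targets is exponentially small. The target alone thus causes a barren plateau [3]. Garcia *et al.* obtained related results for local costs [4].

The theorem of Ref. [2] applies at parameters that do not depend on the target, and this hypothesis fails after the first training step. Later work treats training with restricted access to the target, through expectation values with adversarial errors [5–7] or through evolution under the loss [8]. A 2-design assumption cannot control unrestricted learners, since the Clifford group is a 2-design and can be learned with $O(n)$ queries [9].

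For unrestricted learners, there are lower bounds on reconstructing a unitary accurately [10–12], optimal estimation schemes for the global fidelity [13], and query bounds for cross-entropy scores [14]. These results do not give the size of the gradient of a general cost during training.

In this Letter we determine that size for every observable and every query budget. The theorem of Ref. [2] is the case of zero queries. The answer depends on whether the learner can run the dynamics in both directions, a resource known to help in other tasks [15].

***Preliminaries.*** Let $d=2^n$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants only. Haar averages are written $\langle\cdot\rangle$, and $\|f\|_\ell=\langle|f|^\ell\rangle^{1/\ell}$ for functions on $U(d)$. For matrices, $\|\cdot\|_F$ and $\|\cdot\|_\infty$ are the Frobenius and operator norms.

Given a target $V$, an ansatz $U(\theta)$ and a Hermitian operator $H$, the cost is
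$$C(\theta,V)=\langle\chi|VHV^\dagger|\chi\rangle,\qquad |\chi\rangle=U(\theta)|\psi\rangle. \tag{1}$$
Put $H_0=H-\mathrm{Tr}[H]I/d$ and $h=\|H_0\|_\infty$. Let $v=\mathrm{Var}_\chi[-iU\partial_kU^\dagger]$, where $\partial_k=\partial/\partial\theta_k$. We normalize the parameters so that $v\le1$, which holds for a gate whose generator has norm at most one. Ref. [2] shows that at fixed $\theta$ the gradient has mean zero and
$$\langle(\partial_kC)^2\rangle=\sigma_H^2\,v,\qquad \sigma_H^2=\frac{2\,\mathrm{Tr}[H_0^2]}{d^2-1}. \tag{2}$$

A *$(p,q)$-learner* is a quantum algorithm that makes at most $p$ *forward* queries, to $V$ or $V^\top$, and at most $q$ *backward* queries, to $V^\dagger$ or $V^*$. Queries may be controlled and adaptive. Quantum memory and computation are unlimited. We write
$$T=p+q,\qquad m=\min\{p,q\}.$$
The learner returns a classical output $y$, which specifies an ansatz, an input state, parameters $\theta$ and an index $k$. The gradient is evaluated there, and $\mathbb E$ averages over both $V$ and $y$. For example, any optimizer that has used $T$ shots of the circuit for Eq. (1) is a $(0,T)$-learner.

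A *$t$-design* is an ensemble that reproduces the Haar average of every polynomial of degree at most $t$ in the entries of $V$ and at most $t$ in their conjugates. A $t$-design in the usual sense has this property once it is given a uniformly random global phase. That phase is visible only to controlled queries.

***Main results.*** We first bound what a learner can know about the target. The proofs are in the Supplementary Material.

**Proposition 1.** *Let $V$ be Haar random. For any learner making $T$ queries, the posterior density $w_y$ of $V$ satisfies*
$$\langle w_y^2\rangle\le2^{20T} \tag{3}$$
*for almost every output $y$. In particular, the mutual information between $V$ and $y$ is at most $20T$ bits.*

Each query acts on $n$ qubits, yet the bound does not depend on $n$. Its counterpart for Boolean oracles follows from the polynomial method [16] and Boolean hypercontractivity; see Ref. [17]. On the compact classical groups, Ellis, Kindler, Lifshitz and Minzer proved the required norm inequality for degrees up to a constant multiple of $d$ [18]. We prove it on $U(d)$ at every degree. This matters for entangled costs, whose plateaus last for order $d^2$ queries.

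Let $\mathcal V_{p,q}(H)$ be the supremum of $\mathbb E[(\partial_kC)^2]$ over all $(p,q)$-learners. This is also the largest attainable variance, because a learner can randomize the sign of a parameter.

**Theorem 2.** *Let $H$ be any Hermitian operator, let $p,q\ge0$, and let $V$ be drawn from a $(T+2)$-design.*

*(a) If $m=0$, then every $(p,q)$-learner satisfies*
$$\Big|\sqrt{\mathbb E[(\partial_kC)^2]}-\sigma_H\sqrt{\mathbb E v}\,\Big|\lesssim\frac{Th}{2^n}\sqrt{\mathbb Ev}. \tag{4}$$

*(b) For all $p$ and $q$,*
$$\mathcal V_{p,q}(H)\asymp\min\Big\{h^2,\ \frac{(m+1)\,\mathrm{Tr}[H_0^2]+T^2h^2}{4^n}\Big\}. \tag{5}$$
*The same estimate holds for the supremum of $\mathbb E[(C-\mathrm{Tr}[H]/d)^2]$.*

*The lower bounds are attained with uncontrolled queries to $V$ and $V^*$. If $H$ is a Pauli string and $p\ge q$, they are also attained with queries to $V$ and $V^\dagger$.*

At $T=0$, part (a) is exactly Eq. (2), under the same 2-design hypothesis. The Clifford example shows that the design order cannot stay at two for all $T$. The statement about $C$ shows that the small gradient is not due to convergence, since the cost itself remains at its plateau value.

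**Corollary 3.** *In the setting of Theorem 2, suppose that $\|H\|_\infty=O(1)$, $m=0$ and $T=O(2^{n/2})$. Then $\mathbb E[(\partial_kC)^2]=O(2^{-n})$. If $H$ is a nonidentity Pauli string, the following also hold.*

*(i) For $m=0$ and $T=o(2^{n/2})$, every learner has $\mathbb E[(\partial_kC)^2]=(1+o(1))\,\sigma_H^2\,\mathbb Ev$.*

*(ii) There is a universal $K$ such that, for $K2^{-n/2}\le\epsilon\le1/K$, the number of queries needed to reach a root-mean-square gradient $\epsilon$ is*
$$\Theta(\epsilon\,2^n)\ \text{ with } V \text{ alone},\qquad \Theta(\epsilon^22^n)\ \text{ with } V \text{ and } V^\dagger. \tag{6}$$

Raising the gradient by a large constant factor therefore takes order $2^{n/2}$ queries without time reversal, and $O(1)$ queries with it.

***Entangled training data.*** Ref. [2] also considers a channel $\mathcal E_\theta$ as the ansatz, with training states that are entangled with a reference system:
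$$C_{\rm gen}=\sum_i\alpha_i\mathrm{Tr}\big[H_i(V^\dagger\otimes I)\rho_i(\theta)(V\otimes I)\big],\qquad \rho_i(\theta)=(\mathcal E_\theta\otimes\mathrm{id})(|\psi_i\rangle\langle\psi_i|). \tag{7}$$
Write $|X\rangle\!\rangle=\sum_{ij}X_{ij}|i\rangle|j\rangle$. The gradient $g(V)=\partial_kC_{\rm gen}$ equals $\langle\!\langle V|M|V\rangle\!\rangle$ for a unique Hermitian $M$ whose two partial traces vanish (Appendix A). Let $|B\rangle\!\rangle$ be a unit eigenvector of $M$ whose eigenvalue has the largest modulus. For $M\neq0$, define
$$\sigma=\frac{\|M\|_F}{\sqrt{d^2-1}},\qquad \beta=\frac{\|M\|_\infty}{d},\qquad T_*=\max\Big\{\frac{\sigma^2}{\beta^2},\frac{d}{\|B\|_\infty^2}\Big\}\ge d. \tag{8}$$
For $M=0$ put $\sigma=\beta=0$. The variance before training is $\sigma^2$. After training, it is governed by a higher moment of the same function $g$.

**Theorem 4.** *Let $V$ be drawn from a $(T+2)$-design, and put $r=\lfloor T/2\rfloor+1$.*

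*(a) Suppose the output $y$ of a $T$-query learner specifies a gradient $g_y$ of a cost of the form (7). Then*
$$\mathbb E[g_y(V)^2]\lesssim\mathbb E\,\|g_y\|_{2r}^2\lesssim\mathbb E\big[(T+1)\sigma_y^2+T^2\beta_y^2\big]. \tag{9}$$

*(b) Fix any such gradient $g\neq0$. With $r-1$ queries to each of $V$ and $V^*$, a learner can choose a gate to append to the ansatz so that the mean-square gradient is at least $\|g\|_{2r}^2$.*

*(c) If $T\le T_*$, then $\|g\|_{2r}^2\asymp(T+1)\sigma^2+T^2\beta^2$.*

The first inequality in Eq. (9) is thus tight for every cost and every $T$. Appendix D applies the theorem to the Hilbert–Schmidt test (HST) of Ref. [19], and to a single term of its local version (LHST). For Pauli rotation parameters and all $0\le T\le4^n$, the optimal mean-square gradients are
$$\mathcal V^{\rm HST}_T\asymp\frac{(T+1)^2}{16^n},\qquad \mathcal V^{\rm LHST}_T\asymp\frac{T+1}{4^n}. \tag{10}$$
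At $T=0$, the second formula gives the $4^{-n}$ scaling observed numerically in Ref. [2]. Appendix E treats approximate designs.

***Discussion.*** The same method applies to the Hayden–Preskill experiment. Suppose Bob queries a Haar-random black hole $T$ times, and then builds a decoder from his classical records. For a secret of dimension $d_A$, his entanglement fidelity $F$ obeys
$$\sqrt{\mathbb EF}\le d_A^{-1}+O\big(\sqrt{T+1}/2^n\big), \tag{11}$$
however much radiation he collects (Appendix D). Any constant advantage over guessing costs $\Omega(4^n)$ queries, even for a one-qubit secret. This is the cost of full tomography [11]. Decoders that query the dynamics while decoding are a separate problem [20].

We have not optimized the constants, and we do not claim that the learners attaining the bounds are gate efficient. For general $H$ they use $V^*$, so Eq. (5) need not be tight under more limited access. We also leave open the analogue of Eq. (4) for entangled data.

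---

# Supplementary Material

In Appendices A–D the target is Haar random. Appendix E transfers the results to designs. Appendices A and B.1 hold in every dimension $d\ge2$.

## Appendix A: Preliminaries

**Representations.** The irreducible representations $\pi_\lambda$ of $U(d)$ are labelled by integers $\lambda_1\ge\dots\ge\lambda_d$. Write $d_\lambda$ for the dimension and $|\lambda|=\sum_i|\lambda_i|$. We use the following standard facts.

- Matrix coefficients of distinct $\pi_\lambda$ are orthogonal, and $\|\mathrm{Tr}[Z\pi_\lambda]\|_2^2=\|Z\|_F^2/d_\lambda$.
- A polynomial of total degree at most $T$ in the entries of $V$ and $V^*$ is a sum of matrix coefficients with $|\lambda|\le T$.
- The representation $\pi_{\nu+\mu}$ occurs in $\pi_\nu\otimes\pi_\mu$.
- On $SU(d)$ with the Frobenius metric, matrix coefficients of $\pi_\lambda$ are eigenfunctions of $-\Delta$ with eigenvalue
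$$c_\lambda=\sum_i\lambda_i(\lambda_i+d+1-2i)-\frac1d\Big(\sum_i\lambda_i\Big)^2. \tag{A1}$$

**Functional inequalities.** In this metric $SU(d)$ has Ricci curvature $d/2$. The Bakry–Émery and Gross theorems [21] give
$$\mathrm{Var}f\le\tfrac2d\langle|\nabla f|^2\rangle,\qquad \mathrm{Ent}(f^2)\le\tfrac4d\langle|\nabla f|^2\rangle,\qquad \|e^{(\ln3)\Delta/d}f\|_4\le\|f\|_2. \tag{A2}$$
Apply the second inequality to $|f|^{\ell/2}$ and use Hölder's inequality. This gives $\frac{d}{d\ell}\|f\|_\ell^2\le\frac2d\||\nabla f|\|_\ell^2$, and hence the Aida–Stroock bound [22]
$$\|f\|_\ell^2\le\|f\|_2^2+\frac{2(\ell-2)}d\,\big\||\nabla f|\big\|_\ell^2\qquad(\ell\ge2). \tag{A3}$$
These bounds also apply to Lipschitz functions on $U(d)$ that are invariant under global phases.

**Quadratic forms.** The cost (7) is a Hermitian form in the entries of $V$. Its Haar average depends on $\rho_i(\theta)$ only through the reference marginal, which is independent of $\theta$. Hence $g=\partial_kC_{\rm gen}$ is a Hermitian form of mean zero.

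Terms $X\otimes I$ and $I\otimes X$ in its matrix give constants on $U(d)$. We may therefore write
$$g(V)=\sum_{a,b}M_{ab}\mathrm{Tr}[X_aVX_bV^\dagger]=\langle\!\langle V|M|V\rangle\!\rangle,\qquad M=\sum_{a,b}M_{ab}\,X_a\otimes X_b^\top,$$
where $\{X_a\}$ is an orthonormal basis of traceless Hermitian matrices. This is a matrix coefficient of the adjoint representation, so $\|g\|_2=\sigma$. In particular, $M$ is unique.

Put $u(V)=\|M|V\rangle\!\rangle\|$. Then $|\nabla g|\le2u$, $|\nabla u|\le\|M\|_\infty$ and $\langle u^2\rangle=\|M\|_F^2/d$. Applying Eq. (A3) to $g$ and then to $u$, in the manner of Ref. [22], yields the Hanson–Wright type bound
$$\|g\|_\ell^2\le\big(1+8(\ell-2)\big)\sigma^2+16(\ell-2)^2\beta^2. \tag{A4}$$

**Posterior densities.** Purify a $(p,q)$-learner. Each forward query is affine in the entries of $V$, and each backward query is affine in their conjugates. The final amplitudes are therefore polynomials of bidegree at most $(p,q)$ [16].

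The final states span a finite-dimensional space. On this space the final measurement has a positive semidefinite density with respect to its trace measure. Diagonalizing that density and applying Bayes' rule gives
$$w_y=\sum_j|a_j|^2,\qquad\sum_j\|a_j\|_2^2=1, \tag{A5}$$
where each $a_j$ is a polynomial of bidegree at most $(p,q)$.

**Covariant sampling.** The following converse uses the standard covariant measurement [13].

**Lemma 5.** *Let $a$ be homogeneous of bidegree $(p,q)$, with $\|a\|_2=1$. Using $p$ queries to $V$ and $q$ queries to $V^*$, a learner can output $U_0$ such that $W=U_0^\dagger V$ has density $|a(W)|^2$, for every $V$.*

*Proof.* Write $a=\sum_\lambda\sqrt{d_\lambda}\,\mathrm{Tr}[\pi_\lambda Z_\lambda]$, so that $\sum_\lambda\|Z_\lambda\|_F^2=1$. Each of these $\pi_\lambda$ occurs in $V^{\otimes p}\otimes V^{*\otimes q}$. The queries can therefore turn $\bigoplus_\lambda|Z_\lambda\rangle\!\rangle$ into $\bigoplus_\lambda|\pi_\lambda(V)Z_\lambda\rangle\!\rangle$. By Schur orthogonality, the vectors $\bigoplus_\lambda\sqrt{d_\lambda}|\pi_\lambda(U_0)\rangle\!\rangle$ define a POVM with respect to Haar measure. The outcome $U_0$ has amplitude $a(U_0^\dagger V)$. ∎

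Appending $U_0$ to the ansatz changes the gradient from $g(V)$ to $g(U_0^\dagger V)$.

## Appendix B: Proofs of the main results

### 1. Proof of Proposition 1

**Lemma 6.** *For all $d\ge2$ and $T\ge0$, every polynomial $a$ of total degree at most $T$ in the entries of $V$ and $V^*$ satisfies $\|a\|_4\le32^T\|a\|_2$.*

The heat semigroup alone would give a factor $e^{O(T+T^2/d)}$. The extra term comes from entries of $\lambda$ of modulus greater than $d$. We split these off into a representation of small dimension.

*Proof.* First let $a$ be a matrix coefficient of a single $\pi_\lambda$ with $|\lambda|\le T$. Define
$$\mu_i=\max\{-d,\min\{\lambda_i,d\}\},\qquad\nu=\lambda-\mu.$$
Both sequences are nonincreasing.

By Eq. (A1), $c_\mu\le2d|\mu|\le2dT$. A matrix coefficient $b$ of $\pi_\mu$ has phase-invariant modulus, so its norms can be computed on $SU(d)$. Equation (A2) then gives
$$\|b\|_4\le3^{c_\mu/d}\|b\|_2\le9^T\|b\|_2. \tag{B1}$$

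Apply Pieri's rule to the positive and negative parts of $\nu$. It shows that $\pi_\nu$ occurs in $\bigotimes_i\mathrm{Sym}^{|\nu_i|}\mathbb C^d$, where factors with $\nu_i<0$ are dualized. If $\nu_i\ne0$, then $|\nu_i|=|\lambda_i|-d$. Hence
$$d_\nu\le\prod_{i:\,\nu_i\ne0}\binom{|\lambda_i|-1}{d-1}\le2^T. \tag{B2}$$

Now write $a=\mathrm{Tr}[Z(\pi_\nu\otimes\pi_\mu)]$, with $Z$ supported on a copy of $\pi_\lambda$. Then $\|Z\|_F^2=d_\lambda\|a\|_2^2$. Expanding the first tensor factor gives $a=\sum_{ij}(\pi_\nu)_{ij}\,b_{ij}$, where the $b_{ij}$ are matrix coefficients of $\pi_\mu$ and
$$\sum_{ij}\|b_{ij}\|_2^2=\frac{\|Z\|_F^2}{d_\mu}\le d_\nu\|a\|_2^2.$$
Since $\pi_\nu(V)$ is unitary, Cauchy–Schwarz gives $|a|^2\le d_\nu\sum_{ij}|b_{ij}|^2$ pointwise. By Eqs. (B1) and (B2),
$$\|a\|_4^2\le d_\nu\sum_{ij}\|b_{ij}\|_4^2\le d_\nu^2\,81^T\|a\|_2^2\le18^{2T}\|a\|_2^2.$$

A general $a$ is an orthogonal sum of such components. Each $\lambda$ is determined by the list of its nonzero entries, and there are $3^T$ lists of nonzero integers whose moduli sum to at most $T$. The triangle and Cauchy–Schwarz inequalities give $\|a\|_4\le(18\sqrt3)^T\|a\|_2\le32^T\|a\|_2$. ∎

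For a density of the form (A5), Lemma 6 gives $\|w\|_2\le\sum_j\|a_j\|_4^2\le2^{10T}$. This is Eq. (3). Jensen's inequality gives $\langle w\log_2w\rangle\le\log_2\langle w^2\rangle\le20T$, and averaging over $y$ bounds the mutual information. ∎

We record two consequences for any density $w=\sum_j|a_j|^2$ with $\deg a_j\le T$. Let $\ell\ge\max\{2,T/2\}$. Interpolating between $L^1$ and $L^2$ gives $\|w\|_{\ell/(\ell-1)}\le\|w\|_2^{2/\ell}\le2^{40}$. By Hölder's inequality, every real $f$ satisfies
$$\langle wf^2\rangle\le2^{40}\|f\|_{2\ell}^2. \tag{B3}$$
For a mean-zero Hermitian form $g$ and $r=\lfloor T/2\rfloor+1$, Eqs. (B3) and (A4) give
$$\langle wg^2\rangle\lesssim\|g\|_{2r}^2\lesssim(T+1)\sigma^2+T^2\beta^2. \tag{B4}$$
Here we take $\ell=r$ when $r\ge2$. When $r=1$, we take $\ell=2$ and use $\|g\|_4\le32^2\|g\|_2$.

### 2. Proof of Theorem 2

**Form of the gradient.** Put $J=-iU\partial_kU^\dagger$ and $|\xi\rangle=-i(J-\langle\chi|J|\chi\rangle)|\chi\rangle$. Then $\xi\perp\chi$ and $\|\xi\|^2=v$. It follows that
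$$\partial_k(|\chi\rangle\langle\chi|)=|\xi\rangle\langle\chi|+|\chi\rangle\langle\xi|=\sqrt v\,A,\qquad A=|e_1\rangle\langle e_1|-|e_2\rangle\langle e_2|,$$
for some orthonormal $e_1,e_2$. Conversely, every orthonormal pair arises with $v=1$: take one Pauli rotation with $v=1$ and append a suitable fixed gate.

Work in an eigenbasis of $H_0$, with eigenvalues $h_i$. Let $u_i$ be the columns of $V$. Then $\partial_kC=\sqrt v\,g(V)$, where
$$g(V)=\mathrm{Tr}[AVH_0V^\dagger]=\sum_ih_i\langle u_i|A|u_i\rangle. \tag{B5}$$
Here $M=A\otimes H_0^\top$, so $\|g\|_2=\sigma_H$. Also $|g|\le2h$.

**Upper bounds.** It suffices to prove the following for every $A$ and every density $w$ of the form (A5):
$$\langle wg^2\rangle\lesssim(m+1)\sigma_H^2+T^2h^2/d^2, \tag{B6}$$
$$\big|\langle wg^2\rangle^{1/2}-\sigma_H\big|\lesssim Th/d\qquad\text{if }m=0. \tag{B7}$$
Averaging Eq. (B6) over $y$, and using $|g|\le2h$, gives the upper bound in Eq. (5). Multiplying Eq. (B7) by $\sqrt{v}$ and applying the triangle inequality in $L^2$ of the output distribution gives Eq. (4).

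Both claims hold for $T=0$, where $w=1$. For $T>d/4$ they follow from $|g|\le2h$. Assume from now on that $1\le T\le d/4$.

*Step 1: isolating at most $T$ columns.* Assign to each monomial a weight $\omega\in\mathbb Z^d$, where $\omega_i$ is its degree in $u_i$ minus its degree in $u_i^*$. Group the monomials of each $a_j$ by weight. Multiplying the columns of $V$ by independent phases preserves both $g$ and the Haar measure. Cross terms between different weights therefore contribute nothing to $\langle w\rangle$ or $\langle wg^2\rangle$.

Thus $\langle wg^2\rangle$ is a convex combination of values $\langle|a|^2g^2\rangle$, where $\|a\|_2=1$ and $a$ has a single weight $\omega$. It is enough to treat $w=|a|^2$ for such an $a$. Write $\|f\|_w=\langle wf^2\rangle^{1/2}$.

Let $S=\{i:\omega_i\ne0\}$. Then $s=|S|\le T$ and $d'=d-s\ge3d/4$. In each column outside $S$, a monomial of $a$ has equal degrees in $u_i$ and $u_i^*$. Its total degree in those columns is therefore at most $2m$.

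Condition on the columns in $S$. Let $\Pi$ project onto their span, and let $\Gamma$ be an isometry from $\mathbb C^{d'}$ onto $\ker\Pi$. The remaining columns form a matrix $\Gamma W$ with $W\in U(d')$. Under Haar measure, $W$ is conditionally Haar. Under $w$, its conditional density is the squared modulus of a polynomial of degree at most $2m$. In particular, $W$ is still Haar when $m=0$.

*Step 2: the columns in $S$.* Let $A'$ be the traceless part of $\Gamma^\dagger A\Gamma$, and let $H'$ be the traceless part of $\mathrm{diag}(h_i)_{i\notin S}$. Then $g=g_S+g'$, where
$$g_S=\sum_{i\in S}h_i\langle u_i|A|u_i\rangle+\frac{\mathrm{Tr}[A\Pi]}{d'}\sum_{i\in S}h_i,\qquad g'=\mathrm{Tr}[A'WH'W^\dagger].$$
Put $\eta=\mathrm{Tr}[A^2\Pi]\le2$. Since $-A^2\le A\le A^2$, we have $|g_S|\le2h\eta$.

The function $\sqrt\eta$ is the Frobenius norm of a $2\times s$ compression of $V$. It is 1-Lipschitz and phase invariant, and $\langle\eta\rangle=2s/d$. Equations (B3) and (A3) give
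$$\|\eta\|_w\lesssim\|\sqrt\eta\|_{4T+4}^2\lesssim T/d,\qquad\text{so}\qquad\|g_S\|_w\lesssim Th/d. \tag{B8}$$

*Step 3: the other columns.* As a form on $U(d')$, $g'$ has parameters
$$\sigma'=\frac{\|A'\|_F\|H'\|_F}{\sqrt{d'^2-1}}\lesssim\sigma_H,\qquad\beta'\le\frac{4h}{d'}.$$
Apply Eq. (B4) conditionally, in dimension $d'$ and at degree $2m$. This gives $\|g'\|_w^2\lesssim(m+1)\sigma_H^2+m^2h^2/d^2$. Together with Eq. (B8), it proves Eq. (B6).

If $m=0$, the conditional second moment of $g'$ is exactly $\sigma'^2$, so $\|g'\|_w=\|\sigma'\|_w$. We compare the three factors of $\sigma'$ with those of $\sigma_H=\|A\|_F\|H_0\|_F/\sqrt{d^2-1}$:
$$0\le\|H_0\|_F^2-\|H'\|_F^2=\sum_{i\in S}h_i^2+\frac1{d'}\Big(\sum_{i\in S}h_i\Big)^2\le2sh^2,$$
$$0\le\|A\|_F^2-\|A'\|_F^2=2\eta-\|\Pi A\Pi\|_F^2+\frac{\mathrm{Tr}[A\Pi]^2}{d'}\le3\eta,$$
$$0\le(d'^2-1)^{-1/2}-(d^2-1)^{-1/2}\lesssim s/d^2.$$
Using $\|A\|_F=\sqrt2$ and $\|H_0\|_F\le h\sqrt d$, we obtain
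$$|\sigma'-\sigma_H|\lesssim h\Big(\frac{\sqrt s}d+\frac\eta{\sqrt d}+\frac s{d^{3/2}}\Big)\lesssim h\Big(\frac Td+\eta\Big).$$
By Eq. (B8), $\big|\|g\|_w-\sigma_H\big|\le\|g_S\|_w+\|\sigma'-\sigma_H\|_w\lesssim Th/d$. This proves Eq. (B7).

**Lower bounds.** Assume $H_0\ne0$. Fix an ansatz with $v=1$, and order the eigenvalues so that $|h_1|=h$. Put $t=\max\{p,q\}\ge T/2$. Apply Lemma 5 to $a(W)\propto\langle e_1|W|1\rangle^t$, or to its conjugate if $q>p$.

The first column of $W$ then has mean projector $\varrho=(I+t|e_1\rangle\langle e_1|)/(d+t)$. Every other column has mean projector $(I-\varrho)/(d-1)$. Since $\sum_ih_i=0$,
$$|\mathbb E\,g(W)|=h\,\frac d{d-1}\,\frac t{d+t}\gtrsim h\min\{1,T/d\}. \tag{B9}$$
This proves the lower bound in Eq. (5) when $T\ge d$.

When $T<d$, we have $2m\le d\le T_*$. Apply Theorem 4(b) and (c) with budget $2m$; their proofs in Appendix C do not use Theorem 2. We obtain an $(m,m)$-learner with mean-square gradient $\gtrsim(m+1)\sigma_H^2$. The better of the two learners attains Eq. (5).

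**The value of the cost.** Let $x(e)=\langle e|VH_0V^\dagger|e\rangle$. Then $C-\mathrm{Tr}[H]/d=x(\chi)$ and $g=x(e_1)-x(e_2)$, so $\mathcal V_{p,q}\le4\sup\mathbb E[x(\chi)^2]$.

Conversely, given an output $\chi$, take $e_1=\chi$ and choose $e_2$ uniformly among unit vectors orthogonal to it. The average of $g$ over $e_2$ is $x(\chi)\,d/(d-1)$. Hence $\mathcal V_{p,q}\ge\sup\mathbb E[x(\chi)^2]$. Neither conversion uses a query.

**Inverse queries for Pauli observables.** Suppose $H^2=I$, $\mathrm{Tr}[H]=0$ and $p\ge q=m$. Equation (B9) then uses only $V$, and zero queries give $\sigma_H^2\asymp1/d$. By the preceding conversion, it remains to output a vector $e$ with $\mathbb E[x(e)^2]\gtrsim m/(m+d)$.

The reflection $R=VHV^\dagger$ costs one query in each direction. Let $\pi$ be the representation on $\mathrm{Sym}^m\mathbb C^d$, of dimension $d_m$. Applying $R^{\otimes m}$ to half of a maximally entangled state prepares $|\pi(R)\rangle\!\rangle/\sqrt{d_m}$.

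Under conjugation, $\mathrm{End}(\mathrm{Sym}^m\mathbb C^d)=\bigoplus_{j=0}^m\mathcal K_j$, where $\mathcal K_j$ has highest weight $(j,0,\dots,0,-j)$. Also $L^2(\mathbb{CP}^{d-1})=\bigoplus_{j\ge0}\mathcal K_j$, and the summands up to $j$ consist of the polynomials of bidegree $(j,j)$. Embed the first space in the second by an equivariant isometry, and measure the position $e$.

The wavefunction is invariant under the stabilizer of $R$, so it depends only on $x=\langle e|R|e\rangle$. For uniform $e$, the density of $x$ is proportional to $(1-x^2)^{d/2-1}$. The component in $\mathcal K_j$ is therefore $z_jQ_j(x)$, where the $Q_j$ are the orthonormal Gegenbauer polynomials. They satisfy
$$xQ_j=b_{j+1}Q_{j+1}+b_jQ_{j-1},\qquad b_0=0,\qquad b_{j+1}=\sqrt{\frac{(j+1)(j+d-1)}{(2j+d)^2-1}}.$$
By equivariance, $z_j$ does not depend on $V$. Choose the phase of the embedding on each $\mathcal K_j$ so that $z_j\ge0$. Then
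$$\mathbb E[x^2]=\Big\|x\sum_jz_jQ_j\Big\|_2^2\ge\sum_jz_j^2b_{j+1}^2\ge\frac{\sum_jz_j^2\,j(j+d-1)}{(2m+d)^2}.$$

By Eq. (A1), the Casimir operator equals $2j(j+d-1)$ on $\mathcal K_j$. We compute its expectation. The derived representation $\dot\pi$ satisfies $\|\dot\pi(Y)\|_F^2/d_m=\frac{m(m+d)}{d(d+1)}\|Y\|_F^2$ for traceless Hermitian $Y$. For an orthonormal basis $\{X\}$ of Hermitian matrices, $\sum_X\|X-RXR\|_F^2=2d^2-2\,\mathrm{Tr}[R]^2=2d^2$. Hence
$$\sum_jz_j^2\,2j(j+d-1)=\sum_X\frac{\|\dot\pi(X-RXR)\|_F^2}{d_m}=\frac{2d\,m(m+d)}{d+1}.$$
It follows that $\mathbb E[x^2]\ge m/(6(m+d))$. ∎

### 3. Proof of Corollary 3

If $h=O(1)$, then $\mathrm{Tr}[H_0^2]=O(d)$, and the first claim follows from Eq. (5). For a nonidentity Pauli string, $h=1$ and $\sigma_H\asymp d^{-1/2}$, so Eq. (4) gives (i).

By Eq. (5), the optimum with $T$ queries to $V$ alone is $\asymp\min\{1,1/d+T^2/d^2\}$. With $V$ and $V^\dagger$, it is $\asymp\min\{1,(T+1)/d\}$. The upper bound follows by viewing any such algorithm as a $(T,T)$-learner, and the lower bound by taking $p=\lceil T/2\rceil$ and $q=\lfloor T/2\rfloor$. Setting these expressions equal to $\epsilon^2$ gives (ii). ∎

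## Appendix C: Extension to the generalized cost

We prove Theorem 4. Part (a) is Eq. (B4), averaged over $y$.

For part (b), apply Lemma 5 to $a\propto g^{r-1}$, which has bidegree $(r-1,r-1)$. The resulting mean-square gradient is $\langle g^{2r}\rangle/\langle g^{2r-2}\rangle\ge\|g\|_{2r}^2$.

In part (c), the upper bound is Eq. (A4). For the lower bound we compare $V$ with a Gaussian matrix. Such comparisons are classical for linear forms [23]. For quadratic forms we use the vanishing partial traces of $M$. Extend $g$ to all matrices by $g(X)=\langle\!\langle X|M|X\rangle\!\rangle$.

**Lemma 7.** *Let $V$ and $W$ be independent Haar unitaries, $X$ a fixed matrix, and $\ell\ge1$. Then $\|g(VXW)\|_\ell\le4\|X\|_\infty^2\|g\|_\ell$.*

*Proof.* We may take $X=\mathrm{diag}(s_i)$ with $0\le s_i\le1$. Put $\gamma_{ij}=g(V|i\rangle\langle j|W)$. The partial traces of $M$ vanish, so every row and column of $\gamma$ sums to zero.

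For a permutation $\kappa$, the sum $\sum_i\gamma_{i\kappa(i)}$ is the average of $g(VPW)$ over $P=\sum_i\phi_i|i\rangle\langle\kappa(i)|$, with independent uniform phases $\phi_i$. Each $VPW$ is Haar distributed. By Birkhoff's theorem,
$$\Big\|\sum_{ij}D_{ij}\gamma_{ij}\Big\|_\ell\le\|g\|_\ell\quad\text{for every doubly stochastic }D. \tag{C1}$$

Let $\Phi$ be a diagonal unitary with independent entries of means $s_i$. Put $t_i=1-s_i^2$, and let $\bar t$ be the average of the $t_i$. Then
$$\mathbb E_\Phi\,g(V\Phi W)=g(VXW)+\sum_it_i\gamma_{ii}.$$
The left side has $L^\ell$ norm at most $\|g\|_\ell$. The matrix
$$D_{ij}=\tfrac12\big[(1-t_i)\delta_{ij}+(1+t_i+t_j-\bar t)/d\big]$$
is doubly stochastic. Since the rows and columns of $\gamma$ sum to zero,
$$\sum_it_i\gamma_{ii}=\sum_i\gamma_{ii}-2\sum_{ij}D_{ij}\gamma_{ij}.$$
By Eq. (C1), this has norm at most $3\|g\|_\ell$. ∎

Let $G$ have independent standard complex Gaussian entries, with $\mathbb E|G_{ij}|^2=1$. We use the standard bound $\mathbb E\|G\|_\infty\le3\sqrt d$. The law of $G$ is invariant under unitary multiplication on either side, so Lemma 7 gives
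$$\big\|g(G)\,\mathbf 1[\|G\|_\infty\le16\sqrt d]\big\|_{2r}\le1024\,d\,\|g\|_{2r}. \tag{C2}$$

If $T<576$, the lower bound follows from $\|g\|_{2r}\ge\sigma\ge\beta$. Assume $576\le T\le T_*$. Changing the sign of $g$ if necessary, take the eigenvalue of $|B\rangle\!\rangle$ to be positive. We define a second Gaussian matrix $G'$ and put $\tau=\mathbb E\,g(G')$.

*Case 1: $T\le\sigma^2/\beta^2$.* Put $\delta=\sqrt T/(4\|M\|_F)$, so that $\delta\|M\|_\infty\le1/2$. Let $|G'\rangle\!\rangle=(I+\delta M)^{1/2}|G\rangle\!\rangle$. Since $\mathrm{Tr}M=0$,
$$\tau=\tfrac14\sqrt T\,\|M\|_F,\qquad\mathrm{Var}\,g(G')=\|M(I+\delta M)\|_F^2\le\tfrac94\|M\|_F^2.$$
The relative entropy of $G'$ with respect to $G$ is $\mathrm{Tr}[\delta M-\ln(I+\delta M)]\le\delta^2\|M\|_F^2\le T$. Adding an independent centered Gaussian to $G'$ produces a copy of $\sqrt{3/2}\,G$. Jensen's inequality then gives $\mathbb E\|G'\|_\infty\le4\sqrt d$.

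*Case 2: $\sigma^2/\beta^2<T\le d/\|B\|_\infty^2$.* Let $G'=G+\sqrt TB$. Then
$$\tau=T\|M\|_\infty,\qquad\mathrm{Var}\,g(G')=\|M\|_F^2+2T\|M\|_\infty^2\le3T\|M\|_\infty^2.$$
The relative entropy is $T$, and again $\mathbb E\|G'\|_\infty\le4\sqrt d$.

In both cases $\tau\gtrsim d(\sqrt T\sigma+T\beta)$ and $\mathrm{Var}\,g(G')\le36\tau^2/T$. Consider the set
$$\mathcal A=\{X:\ g(X)\ge\tau/2,\ \|X\|_\infty\le16\sqrt d\}.$$
The Chebyshev and Markov inequalities give $\Pr[G'\in\mathcal A]\ge1/2$. By data processing for relative entropy,
$$T\ge\tfrac12\ln\big(1/\Pr[G\in\mathcal A]\big)-\ln2,$$
so $\Pr[G\in\mathcal A]\ge e^{-2T}/4$. Since $2r\ge T$, the left side of Eq. (C2) is at least $\frac\tau2(e^{-2T}/4)^{1/(2r)}\gtrsim\tau$. Hence $\|g\|_{2r}\gtrsim\sqrt T\sigma+T\beta$. ∎

## Appendix D: Cost functions for learning and decoding a unitary

For a Pauli rotation parameter, $\partial_kU=-iUL$, where $L$ is Hermitian and traceless and $L^2=I$.

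**Hilbert–Schmidt test.** The cost is $1-|\mathrm{Tr}[V^\dagger U]|^2/d^2$. Its gradient has $M=-d^{-2}\partial_k(|U\rangle\!\rangle\langle\!\langle U|)$, whose partial traces vanish. The nonzero eigenvalues are $\pm1/d$, with eigenvectors $B=U(I\pm iL)/\sqrt{2d}$.

Thus $\sigma\asymp\beta=d^{-2}$ and $\|B\|_\infty^2=1/d$, so $T_*\ge d^2$. Theorem 4 gives the first formula in Eq. (10).

**Local Hilbert–Schmidt test.** The term for qubit $j$ is $1-\frac1{4d}\sum_P\mathrm{Tr}[UPU^\dagger VPV^\dagger]$, where $P$ runs over the four Pauli operators on that qubit. Its gradient has
$$M=\frac i{4d}\sum_{P\ne I}U[L,P]U^\dagger\otimes P^\top.$$
Hence $\sigma\lesssim1/d$ and $\beta\lesssim1/d^2$. Equation (9) gives the upper bound in the second formula of Eq. (10).

If the first gate of the ansatz is a Pauli rotation on qubit $j$, exactly two of the commutators are nonzero. Then $\|M\|_F^2=1/2$ and $\|M\|_\infty\le1/d$, so $T_*\ge d^2/2$. Theorem 4 with $\min\{T,d^2/2\}$ queries gives the matching lower bound.

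**Hayden–Preskill decoding.** The secret is maximally entangled with a reference, and the black hole is maximally entangled with Bob's memory. The state after scrambling is therefore $|V\rangle\!\rangle/\sqrt d$. For the decoder specified by $y$, the fidelity is $F=\langle\!\langle V|E_y|V\rangle\!\rangle/d$ for some $0\le E_y\le I$.

The Haar-averaged state is maximally mixed, so $\langle F\rangle=d_A^{-2}$. The function $f=\sqrt F-\langle\sqrt F\rangle$ is $d^{-1/2}$-Lipschitz. Equations (A2) and (A3) give $\|f\|_\ell^2\le2(\ell-1)/d^2$. By Eq. (B3),
$$\langle w_yF\rangle^{1/2}\le\langle\sqrt F\rangle+\langle w_yf^2\rangle^{1/2}\le d_A^{-1}+O\big(\sqrt{T+1}/d\big).$$
This holds uniformly in $y$, which proves Eq. (11).

## Appendix E: Exact and approximate designs

By Appendix A, the likelihood of an output $y$ has the form $\sum_j|a_{y,j}(V)|^2$, with polynomials of bidegree at most $(p,q)$. For any ensemble $\mathbb V$,
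$$\mathbb E[g_y(V)^2]=\int dy\sum_j\big\langle|a_{y,j}\,g_y|^2\big\rangle_{\mathbb V}. \tag{E1}$$
Each function averaged on the right has degree at most $T+2$ in $V$ and at most $T+2$ in $V^*$. A $(T+2)$-design therefore gives the Haar value for every learner. The same holds for the squared displacement of the cost, and for the distribution of $y$, and hence for $\mathbb Ev$. This proves Theorems 2 and 4 and Corollary 3 as stated.

Finally, suppose only that
$$(1-\varepsilon)\langle|b|^2\rangle\le\langle|b|^2\rangle_{\mathbb V}\le(1+\varepsilon)\langle|b|^2\rangle$$
for every polynomial $b$ of bidegree at most $(p+1,q+1)$. This is a relative-error condition on mixed moments, of the kind used to define strong unitary designs [24]. Each $a_{y,j}\,g_y$ is such a polynomial. By Eq. (E1), every learner's mean-square gradient is then within a factor $1\pm\varepsilon$ of its Haar value.
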